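\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\pl}{^{\mathrm{pl}}}
\newcommand{\op}{^{\mathrm{op}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\trps}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\val}{val}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Convergence of Entropy-Regularized Policy Approximation in Zero-Sum Stochastic Games via Inexact Shapley Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Guan, Zhang and Tsiotras that the baseline Soft Nash Q$^2$ (SNQ2) algorithm converges to a Nash equilibrium of a zero-sum stochastic game.
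We show that each update differs from an ordinary update under the prior by an error of the order of the inverse temperature.
The algorithm is therefore Shapley's method with a vanishing error, and convergence follows from two scalar recursions.
The argument needs none of the regularity assumptions of the original proof, and it applies to every finite discounted game.
We also recover the convergence of SNQ2 with periodic prior updates, under a weaker condition that does not involve the period.
\end{abstract}

\section{Introduction}

Discounted zero-sum stochastic games~\cite{shapley} are a basic model of competition in multi-agent reinforcement learning.
A Nash equilibrium (NE) of such a game can be computed by Shapley's method or learned by Minimax-Q~\cite{littman}, at the price of solving a matrix game in every update.
Soft Q-learning~\cite{fox} and its two-agent version~\cite{graumoya} use closed-form updates instead, but these are biased toward a prior policy.

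The SNQ2 algorithm of Guan, Zhang and Tsiotras~\cite{gzt} combines the two approaches.
It maintains a standard and a soft Q-function, takes the Nash policies of the former as priors for the latter, and sends the inverse temperature $\beta$ to zero.
The main theorem of that paper~\cite[Theorem~3 and Appendix~C.2]{gzt} states that the baseline algorithm converges to the Nash Q-function, provided that four operators are Lipschitz and that their seven Lipschitz constants satisfy a smallness condition.
Its proof, the only earlier one that we know, shows that the joint update is a contraction on a product space, identifies the limit of these contractions, and applies a theorem on compositions of varying contractions.

Another line of work treats an approximate update as an exact update plus an error.
The stability of a contraction under such errors goes back to Ostrowski~\cite{ostrowski}.
It is standard in approximate dynamic programming~\cite{ndp}, and error bounds for zero-sum games appear in~\cite{lagoudakis,perolat}.
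Closest in method is the work of Smirnova and Dohmatob~\cite{smirnova}, who treat a decaying regularizer in single-agent problems as a vanishing error.
There the regularization disappears in the limit, whereas in SNQ2 its weight $1/|\beta|$ grows without bound.

We apply this known principle to SNQ2.
The observation that makes it work is that the soft Q-function affects the standard one only through an $O(|\beta|)$ change of the prior, \emph{uniformly} over all priors and all iterates.
We never compare the Nash policies of two Q-functions, and we never need the soft update to be a contraction.

\paragraph{Contributions.}
(1) We prove the main theorem of~\cite{gzt} from one elementary derivative estimate and the contraction property of Shapley's operator;
(2) we remove all of its regularity assumptions and obtain an explicit error bound;
and (3) we derive from the same estimate the companion theorem for periodic prior updates (Appendix~\ref{app:standard}).

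\section{Background}

\paragraph{Two-agent Zero-sum Stochastic Games.}
A game has a finite state space $\mathcal S$, finite action spaces $\mathcal A\pl$ and $\mathcal A\op$, transition probabilities $\mathcal T(s'|s,a,b)$, rewards $R(s,a,b)$, and a discount factor $\gamma\in(0,1)$.
The Player picks $a\in\mathcal A\pl$ and maximizes, while the Opponent picks $b\in\mathcal A\op$ and minimizes.
A policy assigns to each state a probability vector over actions.
We write $\Pi$ for the compact set of policy pairs $\pi=(\pi\pl,\pi\op)$, and $V^\pi(s)$ for the expected discounted reward from $s$ under $\pi$.

A Q-function is a real function of $(s,a,b)$, and $Q(s)$ is its matrix at state $s$.
All norms are sup-norms over entries.
For $V:\mathcal S\to\mathbb R$, define the Q-function
\[
 (HV)(s,a,b)=R(s,a,b)+\gamma\sum_{s'}\mathcal T(s'|s,a,b)V(s').
\]
Clearly,
\begin{equation}\label{eq:H}
 \norm{HV}\le\norm{R}+\gamma\norm{V},\qquad \norm{HV-HV'}\le\gamma\norm{V-V'}.
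\end{equation}

\paragraph{Nash Equilibrium.}
A pair $\pi\in\Pi$ is a NE if
$V^{(\mu\pl,\pi\op)}\le V^{\pi}\le V^{(\pi\pl,\mu\op)}$ at all states, for all $\mu\in\Pi$.
We call $\pi$ a \emph{saddle pair} of $Q$ if
\begin{equation}\label{eq:saddle}
 \mu\pl(s)\trps Q(s)\pi\op(s)\le \pi\pl(s)\trps Q(s)\pi\op(s)\le \pi\pl(s)\trps Q(s)\mu\op(s)
 \qquad\text{for all } s\in\mathcal S,\ \mu\in\Pi.
\end{equation}
By von Neumann's minimax theorem, every $Q$ has a saddle pair, and the middle term in~\eqref{eq:saddle} equals the value $(\val Q)(s)$ of the matrix game $Q(s)$.

\section{Sequential Policy Approximations with Vanishing Errors}

This section recalls the four operators of~\cite{gzt}, compares the soft updates with the standard one, and proves convergence.

\subsection{Shapley's Method}

Let $\Gamma_\Nash Q$ be a saddle pair of $Q$, selected by an arbitrary rule.
The standard update under a policy pair $\pi$ is
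\[
 \Gamma_1(Q,\pi)=HV,\qquad\text{where } V(s)=\pi\pl(s)\trps Q(s)\pi\op(s).
\]
Since $V(s)$ is an average of entries of $Q(s)$, \eqref{eq:H} gives
\begin{equation}\label{eq:linear}
 \norm{\Gamma_1(Q,\pi)-\Gamma_1(Q',\pi)}\le\gamma\norm{Q-Q'}.
\end{equation}
Shapley's method iterates the operator $\B Q=\Gamma_1(Q,\Gamma_\Nash Q)=H(\val Q)$, which does not depend on the selection rule.
The short proof of the following classical result is recalled in Appendix~\ref{app:shapley}.

\begin{theorem}[Shapley~\cite{shapley}]\label{thm:shapley}
We have $\norm{\B Q-\B Q'}\le\gamma\norm{Q-Q'}$ for all $Q,Q'$.
Hence $\B$ has a unique fixed point $Q^\star$, called the Nash Q-function.
Every saddle pair $\pi$ of $Q^\star$ is a NE, and $Q^\star=HV^\pi$.
\end{theorem}

\subsection{Entropy-Regularized Policy Approximation}

For a probability vector $p$, which may have zero entries, a real vector $x$, and $u\in\mathbb R$, put
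\[
 \sigma_u(p,x)_i=\frac{p_i e^{ux_i}}{\sum_j p_j e^{ux_j}},
 \qquad
 \phi_u(p,x)=\frac1u\log\sum_j p_je^{ux_j}\quad(u\ne0).
\]
Fix a soft Q-function $K$ (denoted $\mathcal Q_\KL$ in~\cite{gzt}), a prior $\rho\in\Pi$, and inverse temperatures $\beta=(\beta\pl,\beta\op)$ with $\beta\pl>0>\beta\op$.
We write $|\beta|=|\beta\pl|+|\beta\op|$.
The soft operators are defined in two steps.

\paragraph{Step 1.}
Form the marginals
\[
 K\pl(s)_a=\phi_{\beta\op}\big(\rho\op(s),K(s,a,\cdot)\big),\qquad
 K\op(s)_b=\phi_{\beta\pl}\big(\rho\pl(s),K(s,\cdot,b)\big).
\]
The soft policy pair $\pi=\Gamma^\beta_\KL(K,\rho)$ is given by
\[
 \pi\pl(s)=\sigma_{\beta\pl}\big(\rho\pl(s),K\pl(s)\big),\qquad
 \pi\op(s)=\sigma_{\beta\op}\big(\rho\op(s),K\op(s)\big).
\]

\paragraph{Step 2.}
The soft value and the soft update are
\[
 V_\KL(s)=\phi_{\beta\pl}\big(\rho\pl(s),K\pl(s)\big),\qquad \Gamma_2^\beta(K,\rho)=HV_\KL.
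\]

We first estimate $\sigma$ and $\phi$.
The calculation is the familiar one behind Hoeffding's lemma; see~\cite[Chapter~2]{blm}.

\begin{lemma}\label{lem:single}
For every probability vector $p$, all real vectors $x,y$, and all $u\neq0$,
\begin{enumerate}
\item[(a)] $|\sigma_u(p,x)\trps y-p\trps y|\le|u|\,\norm{x}\,\norm{y}$;
\item[(b)] $|\phi_u(p,x)|\le\norm{x}$ and $|\phi_u(p,x)-p\trps x|\le|u|\,\norm{x}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_v=\sigma_v(p,x)$, so that $q_0=p$.
The derivative of $q_v\trps y$ with respect to $v$ is the covariance of $x$ and $y$ under $q_v$.
Its absolute value is at most $\norm{x}\norm{y}$ by the Cauchy--Schwarz inequality, which proves~(a).
The function $v\mapsto\log\sum_jp_je^{vx_j}$ vanishes at $0$ and has derivative $q_v\trps x$.
By the mean value theorem, $\phi_u(p,x)=q_v\trps x$ for some $v$ with $0<|v|<|u|$.
This gives the first bound in~(b), and (a) with $y=x$ gives the second.
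\end{proof}

Applying the lemma once for each agent shows that both SNQ2 updates are close to the standard update under the prior.

\begin{lemma}\label{lem:two}
Let $C\ge\norm{R}/(1-\gamma)$, let $\norm{Q},\norm{K}\le C$, and let $\rho\in\Pi$.
Put $\pi=\Gamma^\beta_\KL(K,\rho)$, $Q^+=\Gamma_1(Q,\pi)$ and $K^+=\Gamma^\beta_2(K,\rho)$.
Then $\norm{Q^+},\norm{K^+}\le C$, $\norm{\pi-\rho}\le C|\beta|$, and
\[
 \norm{Q^+-\Gamma_1(Q,\rho)}\le\gamma C^2|\beta|,\qquad
 \norm{K^+-\Gamma_1(K,\rho)}\le\gamma C^2|\beta|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:single}(b), the entries of $K\pl$, $K\op$ and $V_\KL$ are at most $C$ in absolute value.
So are the averages $\pi\pl(s)\trps Q(s)\pi\op(s)$.
Thus \eqref{eq:H} bounds $\norm{Q^+}$ and $\norm{K^+}$ by $\norm{R}+\gamma C\le C$.
Lemma~\ref{lem:single}(a), with $y$ a coordinate vector, gives $\norm{\pi-\rho}\le C|\beta|$.

Now fix a state and omit it from the notation.
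We have
\begin{align*}
 (\pi\pl)\trps Q\pi\op-(\rho\pl)\trps Q\rho\op
 &=(\pi\pl-\rho\pl)\trps Q\pi\op+(\rho\pl)\trps Q(\pi\op-\rho\op),\\
 V_\KL-(\rho\pl)\trps K\rho\op
 &=\big(V_\KL-(\rho\pl)\trps K\pl\big)+(\rho\pl)\trps\big(K\pl-K\rho\op\big).
\end{align*}
In each line, the two terms on the right are at most $C^2|\beta\pl|$ and $C^2|\beta\op|$ in absolute value.
This is Lemma~\ref{lem:single}(a) in the first line and Lemma~\ref{lem:single}(b) in the second.
The second inequality in~\eqref{eq:H} completes the proof.
\end{proof}

\subsection{Convergence of the Baseline SNQ2 Algorithm}

Algorithm~\ref{alg:snq2} restates the baseline algorithm of~\cite{gzt}, where it is started from $Q_0=K_0=0$.

\begin{algorithm}[h]
\caption{Baseline SNQ2}\label{alg:snq2}
\textbf{Inputs:} the game, Q-functions $Q_0,K_0$, and inverse temperatures $(\beta_t)_{t\ge0}$\;
\For{$t=0,1,2,\ldots$}{
 $\rho_t\leftarrow\Gamma_\Nash Q_t$\;
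 $\pi_t\leftarrow\Gamma_\KL^{\beta_t}(K_t,\rho_t)$\;
 $Q_{t+1}\leftarrow\Gamma_1(Q_t,\pi_t)$\;
 $K_{t+1}\leftarrow\Gamma_2^{\beta_t}(K_t,\rho_t)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every game and all $Q_0,K_0$, if $|\beta_t|\to0$, then Algorithm~\ref{alg:snq2} satisfies
\[
 Q_t\to Q^\star,\qquad K_t\to Q^\star,
\]
and every limit point of $(\rho_t)$ or $(\pi_t)$ is a NE.
If, in addition, $\Gamma_\Nash$ is continuous at $Q^\star$ along the iterates, as it is under the assumptions of~\cite{gzt}, then $\rho_t$ and $\pi_t$ both converge to the NE $\Gamma_\Nash Q^\star$.
\end{theorem}

\begin{proof}
Let $C=\max\{\norm{Q_0},\norm{K_0},\norm{R}/(1-\gamma)\}$ and $\varepsilon_t=\gamma C^2|\beta_t|$.
By Lemma~\ref{lem:two} and induction, $\norm{Q_t},\norm{K_t}\le C$ for all $t$.
Moreover, $Q_{t+1}$ is within $\varepsilon_t$ of $\Gamma_1(Q_t,\rho_t)=\B Q_t$, and $K_{t+1}$ is within $\varepsilon_t$ of $\Gamma_1(K_t,\rho_t)$.
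Theorem~\ref{thm:shapley} and~\eqref{eq:linear} therefore give, respectively,
\begin{align}
 \norm{Q_{t+1}-Q^\star}&\le\gamma\norm{Q_t-Q^\star}+\varepsilon_t,\label{eq:recQ}\\
 \norm{K_{t+1}-Q_{t+1}}&\le\gamma\norm{K_t-Q_t}+2\varepsilon_t.\label{eq:recK}
\end{align}
In each recursion the sequence is bounded, and its upper limit $L$ satisfies $L\le\gamma L$ because $\varepsilon_t\to0$.
Hence $L=0$, and both Q-functions converge to $Q^\star$.

The pair $\rho_t$ is a saddle pair of $Q_t$.
Passing to the limit in~\eqref{eq:saddle}, we see that each limit point of $(\rho_t)$ is a saddle pair of $Q^\star$, and hence a NE.
Under the continuity hypothesis, $\rho_t\to\Gamma_\Nash Q^\star$.
Both statements carry over to $(\pi_t)$, since $\norm{\pi_t-\rho_t}\le C|\beta_t|$.
\end{proof}

\paragraph{Error Bound.}
Unrolling~\eqref{eq:recQ} gives, for any schedule,
\[
 \norm{Q_t-Q^\star}\le\gamma^t\norm{Q_0-Q^\star}+C^2\sum_{k=0}^{t-1}\gamma^{t-k}|\beta_k|.
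\]
In particular, a geometric schedule yields geometric convergence.

\paragraph{The Regularity Assumptions.}
Theorem~\ref{thm:main} contains the main theorem of~\cite{gzt} and dispenses with its Assumptions~1--5.
These assumptions are restrictive, since the third of them requires $\Gamma_\Nash$ to be Lipschitz.
Suppose that the Player has at least two actions, and let $E$ be the Q-function that equals $1$ when $a=a_0$ and $0$ otherwise.
For every $\delta>0$, the action $a_0$ has probability $1$ under $\Gamma_\Nash(\delta E)$ and probability $0$ under $\Gamma_\Nash(-\delta E)$.
Thus no selection rule is Lipschitz on a full neighborhood of the starting point $Q_0=0$.

\section{Conclusions and Future Work}

We have shown that the baseline SNQ2 algorithm is Shapley's method with an error of order $|\beta_t|$, and hence that it converges in every finite discounted zero-sum game.
As in~\cite{gzt}, the analysis assumes that the game is known.
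The convergence of the sample-based algorithm SNQ2L is not addressed here, and is a natural next question.

\appendix

\section{Proof of Shapley's Theorem}\label{app:shapley}

\begin{proof}[Proof of Theorem~\ref{thm:shapley}]
Changing each entry of a matrix by at most $\delta$ changes each expected payoff, and thus the max-min value, by at most $\delta$.
Hence $\norm{\val Q-\val Q'}\le\norm{Q-Q'}$, and $\B$ is a $\gamma$-contraction by~\eqref{eq:H}.
Banach's theorem gives the unique fixed point $Q^\star=HV^\star$, where $V^\star=\val Q^\star$.

Let $\pi$ be a saddle pair of $Q^\star$ and let $\mu\in\Pi$.
Let $r$ and $P$ be the reward vector and the transition matrix of $(\pi\pl,\mu\op)$.
The right inequality in~\eqref{eq:saddle} reads $V^\star\le r+\gamma PV^\star$.
Iterating it gives $V^\star\le\sum_{k\ge0}\gamma^kP^kr=V^{(\pi\pl,\mu\op)}$.
Symmetrically, $V^{(\mu\pl,\pi\op)}\le V^\star$.
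The choice $\mu=\pi$ shows that $V^\pi=V^\star$, so $\pi$ is a NE and $Q^\star=HV^\pi$.
\end{proof}

\section{Convergence of the Standard SNQ2 Algorithm}\label{app:standard}

The standard SNQ2 algorithm~\cite[Appendix~B.3]{gzt} refreshes the prior and the inverse temperatures once every $M$ updates.
It is Algorithm~\ref{alg:snq2} with the prior
\begin{equation}\label{eq:stale}
 \rho_t=\Gamma_\Nash Q_{\tau(t)},
\end{equation}
where $\tau(t)=M\lfloor t/M\rfloor$.
We allow any $\tau$ with $0\le\tau(t)\le t$ and $\tau(t)\to\infty$.

We do not claim unconditional convergence in this setting.
As $\beta\to0$, the scheme becomes an $M$-step form of the policy iteration of Pollatschek and Avi-Itzhak~\cite{pai}, and that method need not converge~\cite{vanderwal}.
Like Winnicki and Srikant~\cite{winnicki}, who analyze a lookahead variant of that method, we estimate only the distance to the equilibrium.

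\subsection{Convergence with Delayed Priors}

Following~\cite{gzt}, let
\[
 W(\pi,\mu)=\max_s d_{\mathrm{TV}}\big(\pi\pl(s),\mu\pl(s)\big)+\max_s d_{\mathrm{TV}}\big(\pi\op(s),\mu\op(s)\big),
\]
where $d_{\mathrm{TV}}$ is the total variation distance.
The next assumption retains three of the seven constants of~\cite{gzt}, under their original names.

\begin{assumption}\label{ass:delay}
There are constants $d_1,d_2,d_5\ge0$ with $d_1+d_2d_5<1$ such that, for all $Q,Q'\in\{Q^\star,Q_0,Q_1,\ldots\}$ and $\pi,\mu\in\Pi$,
\begin{align*}
 \norm{\Gamma_1(Q,\pi)-\Gamma_1(Q',\pi)}&\le d_1\norm{Q-Q'},\\
 \norm{\Gamma_1(Q,\pi)-\Gamma_1(Q,\mu)}&\le d_2W(\pi,\mu),\\
 W(\Gamma_\Nash Q,\Gamma_\Nash Q')&\le d_5\norm{Q-Q'}.
\end{align*}
\end{assumption}

\begin{theorem}\label{thm:standard}
Let the priors be given by~\eqref{eq:stale}, and let $|\beta_t|\to0$.
If Assumption~\ref{ass:delay} holds, or if $\gamma<1/3$, then all conclusions of Theorem~\ref{thm:main} hold.
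\end{theorem}

\begin{proof}
Lemma~\ref{lem:two} holds for any prior.
The iterates therefore remain bounded, \eqref{eq:recK} remains valid, and $e_t=\norm{Q_t-Q^\star}$ satisfies
\[
 e_{t+1}\le\norm{\Gamma_1(Q_t,\rho_t)-Q^\star}+\varepsilon_t .
\]
Under Assumption~\ref{ass:delay}, we insert $\Gamma_1(Q^\star,\rho_t)$ and use $Q^\star=\Gamma_1(Q^\star,\Gamma_\Nash Q^\star)$ to obtain
\[
 e_{t+1}\le d_1e_t+d_2d_5\,e_{\tau(t)}+\varepsilon_t.
\]
If $\gamma<1/3$, we insert $\Gamma_1(Q_{\tau(t)},\rho_t)=\B Q_{\tau(t)}$ instead, and obtain
\[
 e_{t+1}\le\gamma\norm{Q_t-Q_{\tau(t)}}+\gamma e_{\tau(t)}+\varepsilon_t\le\gamma e_t+2\gamma e_{\tau(t)}+\varepsilon_t.
\]
Since $\tau(t)\to\infty$, in both cases the finite number $L=\limsup_t e_t$ satisfies $L\le cL$ with $c<1$.
Thus $Q_t\to Q^\star$, and $K_t\to Q^\star$ by~\eqref{eq:recK}.
The statements on policies follow as before, because $\rho_t$ is a saddle pair of $Q_{\tau(t)}$ and $Q_{\tau(t)}\to Q^\star$.
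\end{proof}

\subsection{Comparison with the Original Condition}

It remains to check that Theorem~\ref{thm:standard} contains the result of~\cite[Appendix~C.3]{gzt}.
That result assumes, among other bounds, the three Lipschitz bounds above, together with
\[
 W\big(\Gamma_\KL^\beta(K,\pi),\Gamma_\KL^\beta(K,\mu)\big)\le d_6W(\pi,\mu).
\]
Its Assumption~6 requires, for certain constants $d_{\mathrm{in}}\ge d_1$ and $d_4\ge0$, that
\[
 d_{\mathrm{in}}^M+d_5<1,\qquad (d_4+d_2d_6)\,\Sigma<1,\qquad\text{where }\Sigma=\sum_{k=0}^{M-1}d_{\mathrm{in}}^k.
\]
The first inequality says that $d_5<(1-d_{\mathrm{in}})\Sigma$, and in particular that $d_1<1$.
If $\Pi$ is a single point, Assumption~\ref{ass:delay} holds with $d_2=0$.
Otherwise $d_6\ge1$, because $\Gamma_\KL^\beta(K_0,\cdot)$ is the identity at the initial point $K_0=0$.
The second inequality then gives $d_2<1/\Sigma$, so that
\[
 d_2d_5\le d_5/\Sigma<1-d_{\mathrm{in}}\le1-d_1 .
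\]
Hence Assumption~\ref{ass:delay} holds in this case as well.

\end{document}
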